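\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bm}{\mathbf m}
\newcommand{\bM}{\mathbf M}
\newcommand{\bh}{\mathbf h}
\newcommand{\bc}{\mathbf c}
\newcommand{\M}{\mathcal M}
\newcommand{\tb}{\tilde\beta}
\newcommand{\SK}{H_{\rm SK}}
\DeclareMathOperator*{\extr}{extr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Recurrent neural networks with slowly evolving geometry:\\ rigorous equilibrium solution under extreme dilution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Hopfield network of $N$ neurons and $p$ independent unbiased patterns, with connectivity parameter $1\ll c\ll N$, whose bonds are rewired adiabatically. The neurons have temperature $T$ and the connectivity has temperature $T/n$. Wemmenhove, Skantzos and Coolen solved this model for $p\sim\alpha c$ by assuming replica symmetry and condensation. We obtain its free energy for every real $n>0$ without either assumption, and prove that at most one pattern condenses. The replica-symmetric formula holds in the whole $(\alpha,T)$ plane if and only if $n\ge n_*$, where $0<n_*\le1/3$. For $n<1$ we find the exact recall boundary. For $p\gg c$, with $p=o(c^2)$ and $p=O(N)$, the neurons are distributed, to exponential order, as in a fully connected Hopfield network at temperature $T/n$. Recall therefore persists up to $p$ proportional to $N$ when $T<n$ and $c\gg\sqrt N$. For integer $n$, away from phase coexistence, we also correct the criterion for local stability of the non-condensed patterns.
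\end{abstract}

\section{Introduction}

When the couplings of a spin system evolve much more slowly than its spins, the stationary state is governed by a moment $\E Z^n$ of the partition function, where $n$ is the ratio of the two temperatures \cite{CPS,DFM,Alb}. Wemmenhove, Skantzos and Coolen \cite{WSC} applied this idea to the wiring of the extremely diluted Hopfield network \cite{WS}. Assuming replica symmetry (RS) and one condensed pattern, they arrived at the equations of the Sherrington--Kirkpatrick (SK) model at finite $n$ \cite{She}. They concluded that at low temperature recall is possible at every storage ratio $\alpha$, as long as $p\ll N$. They found numerically that RS is locally stable for $n>0.32$, and expected replica symmetry breaking to remove the transition from spin glass to recall at small $n$.

The closest rigorous results concern the SK model itself. Talagrand \cite{Tal07} computed its real moments; see also \cite{CGKLM}. At $n=0$, ferromagnetic and finite-rank Mattis interactions were treated in \cite{Chen,CI}, the ferromagnetic boundary was studied by Pei \cite{PeiF}, and Lopatto \cite{Lop} proved RS up to the de Almeida--Thouless line. For $0<n<1$ and zero field, Pei \cite{Pei} showed that symmetry breaking ends at a de Almeida--Thouless threshold in $n$, using a curvature inequality from another preprint. The network with frozen dilution was solved for $p\ll c$ by Bovier and Gayrard \cite{BG}. These results do not cover the adaptive network, in which a diverging number of patterns compete and the graph is correlated with all of them.

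Here we solve the adaptive network for all $1\ll c\ll N$. For $p\sim\alpha c$ and every $n>0$, Theorem \ref{t:free} gives the free energy and proves the condensed ansatz. Theorem \ref{t:phase} locates the recall transition for $n\le1$ and shows that, contrary to the expectation above, it survives at arbitrarily small $n$. Theorem \ref{t:rs} determines the values of $n$ for which the formula of \cite{WSC} is exact at all loads and temperatures; they include all $n\ge1/3$. Theorem \ref{t:load} treats loads $p\gg c$, and reaches $p$ of order $N$ when $c\gg\sqrt N$. Theorem \ref{t:stab} gives the stability criterion for non-condensed patterns at integer $n$, away from phase coexistence. It differs from the one in \cite{WSC}: for $n=1$ and $T\uparrow1$ the threshold is $\alpha=1/4$ instead of $\alpha=1$.

\section{Definitions}

The neurons are $\sigma\in\{-1,1\}^N$, and the pattern vectors $\xi_i=(\xi_i^1,\dots,\xi_i^p)$ are independent and uniform on $\{-1,1\}^p$. For a geometry $\bc=(c_{ij})_{i<j}$ with $c_{ij}\in\{0,1\}$, put
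\[
J_{ij}=\frac{\xi_i\cdot\xi_j}{c},\quad H(\sigma)=\sum_{i<j}c_{ij}J_{ij}\sigma_i\sigma_j,\quad Z=\sum_\sigma e^{\beta H(\sigma)},\quad G(\sigma)=\frac{e^{\beta H(\sigma)}}Z,
\]
where $\beta=1/T$. The geometry has inverse temperature $\tb=n\beta$ and equilibrium weight $Z^n(c/N)^{\sum c_{ij}}$. Let $\E$ average over independent Bernoulli variables $c_{ij}$ of mean $\rho=c/(N+c)$, with the patterns fixed. For a positive random variable $Y$ write
\[
L_n(Y)=\frac1{nN}\log\E Y^n,\qquad L_0(Y)=\frac1N\E\log Y .
\]
Up to an explicit additive constant, the free energy of \cite{WSC} is $-TL_n(Z)$. The equilibrium law of the neurons is $\pi(\sigma)=\E[Z^nG(\sigma)]/\E Z^n$. The overlaps are $\bm(\sigma)=N^{-1}\sum_i\xi_i\sigma_i\in\R^p$ and $R(\sigma,\tau)=N^{-1}\sigma\cdot\tau$, and $e_\mu$ denotes a coordinate vector.

Throughout, $n$ and $\beta$ are fixed, $c\to\infty$ and $c/N\to0$. Asymptotic statements hold on sets of patterns whose probability tends to one. Except in section \ref{s:load}, we assume $p/c\to\alpha\in(0,\infty)$ and put $\theta=\beta\sqrt\alpha$.

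The order parameter is a function $\zeta$ on $[0,1]$. Let $\zeta_q$ equal $n$ on $[0,q)$ and $1$ on $[q,1]$. For $0\le n\le1$, let $\M_n$ be the set of distribution functions on $[0,1]$ with $\zeta(0)\ge n$, and let $\extr$ mean $\min$. For $n>1$, let $\M_n=\{\zeta_q:0\le q\le1\}$, and let $\extr$ mean $\max$. Let $\Phi=\Phi^\zeta$ solve
\[
\Phi_t+\tfrac12\theta^2(\Phi_{xx}+\zeta\Phi_x^2)=0,\qquad\Phi(1,x)=\log2\cosh x,
\]
and set
\[
P(\zeta,h)=\Phi^\zeta(0,h)-\frac{\theta^2}2\int_0^1t\zeta(t)\,dt,\qquad F_n(m)=\extr_{\zeta\in\M_n}P(\zeta,\beta m)-\frac{\beta m^2}2 .
\]
With $z$ standard Gaussian,
\begin{equation}\label{rs}
P(\zeta_q,h)=\frac{\theta^2}4\big[1-2q-(n-1)q^2\big]+\frac1n\log\E\big[2\cosh(h+\theta\sqrt q\,z)\big]^n .
\end{equation}
Restricting $\zeta$ to the functions $\zeta_q$ thus gives the RS free energy of \cite{WSC}.

Let $\SK$ be the centred Gaussian process with covariance $NR(\sigma,\tau)^2/2$, and let $\Psi_N(\bh)=L_n(\sum_\sigma e^{\theta\SK(\sigma)+\bh\cdot\sigma})$ for $\bh\in\R^N$. We use three known facts.
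\begin{itemize}
\item[(P1)] $\Phi$ is even in $x$, with $|\Phi_x|<1$ and $\Phi_{xx}>0$. Its $x$-derivatives of each positive order are bounded uniformly in $\zeta$ and Lipschitz in $t$. Both $\Phi$ and these derivatives depend continuously, in supremum norm, on $\zeta\in L^1$ \cite{AC,JT}. For $n>1$ this follows from the explicit Cole--Hopf solution.
\item[(P2)] Let $dX=\theta^2\zeta\Phi_x(t,X)dt+\theta\,dB$ with $X_0=h$, and let $\Gamma(t)=\E\Phi_x(t,X_t)^2$. On $\M_0$ the functional $P(\cdot,h)$ is strictly convex, with first variation $\frac12\theta^2\int(\Gamma(t)-t)\,\delta\zeta(t)\,dt$ \cite{AC,JT}. For $n<1$ it therefore has a unique minimizer in $\M_n$. This minimizer is characterized by the condition that the measure with distribution function $(\zeta-n)/(1-n)$ is carried by the minimum points of $t\mapsto\int_t^1(\Gamma(s)-s)ds$.
\item[(P3)] For $0<n<1$, $\Psi_N(h,\dots,h)\to\min_{\M_n}P(\cdot,h)$; see \cite{Tal07} and \cite[Theorem 2.1]{CGKLM}. For $n=0$ and uniformly bounded fields, $\Psi_N(\bh)=\min_{\M_0}N^{-1}\sum_iP(\cdot,h_i)+o(1)$. This is the Parisi formula with independent random fields \cite[Chapter 14]{TalB}. It transfers to deterministic fields because $\Psi_N$ is symmetric and $1$-Lipschitz for the norm $N^{-1}\sum|h_i|$.
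\end{itemize}
Since $\M_n$ is compact in $L^1$, the minimizer in (P2) is continuous in $(\theta,h)$.

\section{Equilibrium analysis}

\subsection{Calculation of the free energy}

We first collect the properties of the patterns that we need. Write $\|A\|_\square=\max_{x,y\in[-1,1]^N}|\sum_{i\ne j}A_{ij}x_iy_j|$. Let $\xi$ be uniform on $\{-1,1\}^p$ and $S=\sum_\mu\xi^\mu$.

\begin{lemma}\label{l:pat}
Let $p\to\infty$ and $p=O(N)$.

(i) $\|N^{-1}\sum_i\xi_i\xi_i^{\sf T}-I\|\le C\sqrt{p/N}$. In particular $|\bm(\sigma)|^2\le1+C\sqrt{p/N}$.

(ii) For each Lipschitz function $g$,
\[
\sup_{|v|\le2}\Big|\frac1N\sum_ig(v\cdot\xi_i)-\E_\xi g(v\cdot\xi)\Big|\le C\sqrt{p/N}+o(1).
\]

(iii) For any function $f$, let $\hat f(I)=\E_\xi[f(S)\prod_{\mu\in I}\xi^\mu]$, $\lambda=\max_I|\hat f(I)|$ and $\|f\|^2=\E_\xi f(S)^2$. Then the mean of $\|f(\xi_i\cdot\xi_j)\|_\square$ is at most $12N^{3/2}\|f\|+4N^2\sqrt{\lambda\|f\|}$.
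\end{lemma}

\begin{proof}
Part (i) is \cite[Theorem 4.6.1]{Ver}. In (ii), symmetrization and contraction bound the mean of the supremum by $C\sqrt{p/N}$. Flipping $\xi_i^\mu$ lowers the supremum by at most $C|v_\mu|/N$, where $v$ is a maximizer, so its variance is $O(1/N)$ by Efron--Stein.

For (iii), let $A_{ij}=f(\xi_i\cdot\xi_j)$. Averaging over all subsets $D$ of sites bounds the mean by $4\max_D\E\sup_x\sum_{j\notin D}|Y_j(x)|$, where $Y_j(x)=\sum_{i\in D}A_{ij}x_i$. Condition on $(\xi_i)_{i\in D}$, so that the $Y_j$ are independent. By symmetrization and contraction, replacing each $|Y_j|$ by its conditional mean costs at most $2\sum_i\E|\sum_j\pm A_{ij}|\le2N^{3/2}\|f\|$, the signs being independent. The conditional second moment of $Y_j(x)$ is at most $\sum_{i,i'}|K_{ii'}|$, where $K_{ii'}=\sum_I\hat f(I)^2\prod_{\mu\in I}\xi_i^\mu\xi_{i'}^\mu$. Finally, $K_{ii}=\|f\|^2$, and $\E K_{ii'}^2\le\lambda^2\|f\|^2$ for $i\ne i'$.
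\end{proof}

For $f=S^2/p-1$ we have $\lambda=2/p$ and $\|f\|^2\le2$. Together with $\E_\xi|S|^3\le Cp^{3/2}$, this gives, when $p/c\to\alpha$,
\begin{equation}\label{flat}
\|\rho(1-\rho)J_{ij}^2-\alpha/N\|_\square=o(N),\qquad\rho\sum_{i<j}|J_{ij}|^3=o(N).
\end{equation}
These estimates allow us to make the bond fluctuations Gaussian. We use a multiplicative form of Lindeberg's method, which was applied to the SK model in \cite{Cha}. From now on $\E'$ denotes the disorder average reweighted by the $n$th power of the partition function at hand, and $\langle\cdot\rangle$ denotes the Gibbs average over independent replicas.

\begin{lemma}\label{l:univ}
Let $n\ge0$. Let $Y_{ij}$ be independent, centred and uniformly bounded, with $\sum\E|Y_{ij}|^3=o(N)$ and $\|\E Y_{ij}^2-\alpha/N\|_\square=o(N)$. Then, uniformly over nonzero weights $w\ge0$,
\[
L_n\Big(\sum_\sigma w(\sigma)e^{\beta\sum_{i<j}Y_{ij}\sigma_i\sigma_j}\Big)=L_n\Big(\sum_\sigma w(\sigma)e^{\theta\SK(\sigma)}\Big)+o(1).
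\]
\end{lemma}

\begin{proof}
For $n>0$, let $F(y)$ be the $n$th power of the first sum, as a function of one coupling. It is convex, and $|F'''(y)|\le CF(0)e^{n\beta|y|}$. Replacing $Y_{ij}$ by a centred Gaussian of equal variance changes $\E F$ by at most $CF(0)\E|Y_{ij}|^3$, and both means are at least $F(0)$. The logarithm of the full moment therefore changes by $O(\E|Y_{ij}|^3)$. For $n=0$ the same holds because the logarithm of the sum has bounded third derivative.

Now interpolate the Gaussian variances linearly to $\alpha/N$. Up to sign, the derivative of $L_n$ is
\[
\frac{\beta^2}{2N}\sum_{i<j}\Big(\E Y_{ij}^2-\frac\alpha N\Big)\E'\big\langle1+(n-1)\sigma_i^1\sigma_i^2\sigma_j^1\sigma_j^2\big\rangle=o(1).
\]
The resulting Hamiltonian differs in law from $\theta\SK$ by a Gaussian constant of bounded variance.
\end{proof}

Mixtures of patterns produce site-dependent fields, so we need the following extension of the results of \cite{Tal07}. Its proof uses Guerra's interpolation \cite{Gue} for $n\le1$, and the adaptive interpolation of Barbier and Macris \cite{BM} for $n>1$.

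\begin{lemma}\label{l:sk}
For $n\ge0$, uniformly in $\bh\in\R^N$,
\[
\Psi_N(\bh)\le\extr_{\zeta\in\M_n}\frac1N\sum_iP(\zeta,h_i)+o(1).
\]
Equality holds if $|h_i|=h$ for all $i$, with $h$ fixed.
\end{lemma}

\begin{proof}
The case $n=1$ is a Gaussian integral. Let $n<1$. By (P1) we may take $\zeta=a_l$ on $[q_l,q_{l+1})$, where $n=a_0\le\dots\le a_k=1$ and $0=q_0\le\dots\le q_{k+1}=1$. Let $z_l\in\R^N$ have independent Gaussian entries of variance $\theta^2(q_{l+1}-q_l)$. Put
\[
Y_{k+1}=\log\sum_\sigma e^{\sqrt s\,\theta\SK(\sigma)+\sqrt{1-s}\sum_lz_l\cdot\sigma+\bh\cdot\sigma},\qquad Y_l=a_l^{-1}\log\E_le^{a_lY_{l+1}} .
\]
Here $\E_l$ integrates $z_l$, $\E_0$ also integrates $\SK$, and $a_l=0$ means a plain average. Guerra's integration by parts, in which $\bh$ plays no role, gives
\[
\frac1N\frac{dY_0}{ds}=-\frac{\theta^2}2\int_0^1t\zeta\,dt-\frac{\theta^2}4\sum_{l=1}^k(a_l-a_{l-1})\big\langle(R-q_l)^2\big\rangle_l ,
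\]
where $\langle\cdot\rangle_l$ is the tilted probability average over two replicas sharing $\SK,z_0,\dots,z_{l-1}$. At $s=0$ we have $Y_0=\sum_i\Phi(0,h_i)$, and at $s=1$ we have $Y_0=N\Psi_N$. This proves the bound. Equality follows from (P3) and gauge invariance.

Let $n>1$. With $\mathbf z$ standard Gaussian in $\R^N$, put
\[
u(t,r)=L_n\Big(\sum_\sigma e^{\sqrt t\SK(\sigma)+\sqrt r\,\mathbf z\cdot\sigma+\bh\cdot\sigma}\Big)-\frac t4-\frac r2 .
\]
Let $Q\in[0,1]$ and $V$ be the mean and variance of $R_{12}=R(\sigma^1,\sigma^2)$ under $\E'\langle\cdot\rangle$. Integration by parts gives $u_t=\frac{n-1}4(Q^2+V)$ and $u_r=\frac{n-1}2Q$. Along $r=q(\theta^2-t)$ we get $du/dt\ge-\frac{n-1}4q^2$. By \eqref{rs}, this is the lower bound needed for equality.

For the upper bound, another integration by parts gives
\[
\Cov(R_{12},\mathbf z\cdot\sigma^1)=N\sqrt r\,[V+(n-2)\Cov(R_{12},R_{13})]\ge N\sqrt r\,aV ,
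\]
where $a=\min(1,n-1)$, because $0\le\Cov(R_{12},R_{13})\le V$. Since $n\ge1$, the second derivative of $u+r/2$ with respect to $\sqrt r$ is at least $\Var(\mathbf z\cdot\sigma)/N$. By Cauchy--Schwarz,
\begin{equation}\label{var}
Na^2rV\le n+2(n-1)r\,\partial_rQ .
\end{equation}
Fix $\delta>0$. For $\varepsilon\in[\delta,2\delta]$, solve $\dot r=-Q(t,r)$ with $r(\theta^2)=\varepsilon$. By \eqref{var}, $\partial r(t)/\partial\varepsilon\ge e^{-C/\delta}$ and $\int_\delta^{2\delta+\theta^2}V\,dr\le C_\delta/N$. For some $\varepsilon$, therefore, $\int V\,dt\le C'_\delta/N$ along the path. On this path $du/dt=\frac{n-1}4(V-Q^2)$. With $q=\theta^{-2}\int Q\,dt$, Jensen's inequality gives
\[
u(\theta^2,0)\le u(0,\theta^2q)-\tfrac{n-1}4\theta^2q^2+C\delta+O_\delta(1/N).
\]
Let $N\to\infty$ and then $\delta\to0$.
\end{proof}

The last ingredient selects pure states over mixtures. Part (i) is a known type of inequality, related to that of Griffiths, Hurst and Sherman \cite{EMN}.

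\begin{lemma}\label{l:pde}
Let $\zeta\in\M_n$.

(i) $\Phi_{xxx}<0$ for $x>0$. Hence $\Phi_{xx}<\Phi_x/x$ for $x\neq0$, and $y\mapsto\Phi(t,\sqrt y)$ is strictly concave.

(ii) $\Phi_{xx}/(1-\Phi_x^2)$ lies between $1$ and $n$, and differs from $n$ if $n\ne1$.
\end{lemma}

\begin{proof}
Let $\mathcal D=\partial_t+\frac12\theta^2\partial_x^2+\theta^2\zeta\Phi_x\partial_x$. Then
\[
\mathcal D\Phi_x=0,\qquad\mathcal D\Phi_{xx}=-\theta^2\zeta\Phi_{xx}^2,\qquad\mathcal D\Phi_{xxx}=-3\theta^2\zeta\Phi_{xx}\Phi_{xxx}.
\]
The function $\Phi_{xxx}$ vanishes at $x=0$ and is negative for $t=1$, $x>0$. The Feynman--Kac formula for $X$ killed at $0$ gives (i). For (ii), start $X$ at $(t,x)$. By It\^o's formula,
\[
\Phi_{xx}(t,x)=\E\Big[\sech^2X_1+\theta^2\int_t^1\zeta(s)\,\Phi_{xx}(s,X_s)^2ds\Big],
\]
and $1-\Phi_x(t,x)^2$ is the same expression without the factor $\zeta(s)$.
\end{proof}

\begin{theorem}\label{t:free}
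Let $n>0$, $T>0$ and $p/c\to\alpha\in(0,\infty)$. Then
\[
L_n(Z)\to\max_{m\ge0}F_n(m).
\]
Let $\mathcal R=\{\pm me_\mu:\mu\le p,\ m\text{ maximizes }F_n\}$. For every $\delta>0$ there is $\varepsilon>0$ such that $\pi\{{\rm dist}(\bm(\sigma),\mathcal R)\ge\delta\}\le e^{-\varepsilon N}$, the distance being Euclidean.
\end{theorem}

\begin{proof}
Let $Z_A$ be the part of $Z$ with $\bm(\sigma)\in A$. We may assume $A\subset\{|v|\le2\}$. Uniformly in $\sigma$, $\E H(\sigma)=N|\bm(\sigma)|^2/2+o(N)$. By \eqref{flat}, Lemma \ref{l:univ} applies to $Y_{ij}=(c_{ij}-\rho)J_{ij}$. So in $L_n(Z_A)$ we may replace $\beta H$ by $\theta\SK+\beta N|\bm|^2/2$. Now use
\begin{equation}\label{lin}
\tfrac12|\bm|^2=v\cdot\bm-\tfrac12|v|^2+\tfrac12|\bm-v|^2 .
\end{equation}
With $v=me_1$, Lemma \ref{l:sk} gives $L_n(Z)\ge F_n(m)-o(1)$.

For the upper bound, cover $A$ by $(C/\eta)^p=e^{o(N)}$ balls of radius $\eta$ centred in $A$, and apply \eqref{lin} at each centre. For a sum of $e^{o(N)}$ terms, $L_n$ is the largest of the individual values up to $o(1)$. Apply Lemma \ref{l:sk} and then Lemma \ref{l:pat}(ii), which is uniform in $\zeta$ by compactness. Letting $\eta\to0$,
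\[
L_n(Z_A)\le\sup_{v\in A}\bar F(v)+o(1),\qquad\bar F(v)=\extr_\zeta\E_\xi P(\zeta,\beta v\cdot\xi)-\tfrac12\beta|v|^2 .
\]
Lemma \ref{l:pde}(i) and Jensen's inequality give $\bar F(v)\le F_n(|v|)$. This proves the limit.

Suppose that $\bar F(v_k)\to\max F_n$, where the dimension may vary with $k$. Along a subsequence $|v_k|\to m$, a maximizer. We claim that ${\rm dist}(v_k,\mathcal R)\to0$ along a further subsequence. This is clear if $m=0$. Otherwise, choose $\zeta^k$ optimal for $F_n(|v_k|)$ if $n\le1$, and for $\bar F(v_k)$ if $n>1$. In both cases
\[
0\le\Phi^{\zeta^k}(0,\beta|v_k|)-\E_\xi\Phi^{\zeta^k}(0,\beta v_k\cdot\xi)\le F_n(|v_k|)-\bar F(v_k)\to0 .
\]
We may assume that $\zeta^k$ converges and that the sub-Gaussian variables $v_k\cdot\xi$ converge in law with all moments. By strict concavity, the square of the limit is constant. But
\[
\Var[(v\cdot\xi)^2]=2\Big(|v|^4-\sum_\mu v_\mu^4\Big)\ge2|v|^2\Big(|v|^2-\max_\mu v_\mu^2\Big),
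\]
which proves the claim.

Thus $\E Z_A^n/\E Z^n$ is exponentially small for $A=\{{\rm dist}(\cdot,\mathcal R)\ge\delta\}$. Finally, $\pi\{\bm\in A\}=\E[Z^{n-1}Z_A]/\E Z^n$ is at most this ratio if $n\le1$. If $n>1$, it is at most the $n$th root of this ratio, by H\"older's inequality.
\end{proof}

\subsection{Phase transitions and phase diagrams}

The network recalls a pattern when the maximizers of $F_n$ are positive. When $m=0$, it is paramagnetic if the optimal $\zeta$ is identically $1$, and a spin glass otherwise. For $n\le1$ let $\chi_n(\theta)=\Phi^\zeta_{xx}(0,0)$, where $\zeta$ minimizes $P(\cdot,0)$ on $\M_n$.

\begin{theorem}\label{t:phase}
The phase diagram has the following properties.
\begin{itemize}
\item[(a)] For $0\le n\le1$, $F_n$ has a unique maximizer $m\ge0$, which is continuous in $(\alpha,T)$. It is positive if and only if $T<\chi_n(\sqrt\alpha/T)$.
\item[(b)] For $0<n<1$ and every $\alpha$, there is recall if $T\le n$ and none if $T\ge1$. For $n\ge1$ and every $\alpha$, there is recall if $T<1$ and none if $T\ge n$.
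\item[(c)] For $0<n<1$ and every $\alpha>1$, a transition from spin glass to recall occurs at some $T\in(n,1)$. Along the boundary $T=\chi_n(\sqrt\alpha/T)$, as $\alpha\to\infty$,
\[
T-n\sim\frac{n(1-n)2^{n-1}}{\sqrt{2\pi\alpha}}\,e^{-\alpha/2}\int_\R\cosh^{n-2}x\,dx .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) The function $y\mapsto F_n(\sqrt y)$ is an attained minimum of strictly concave functions, so it is strictly concave. Its maximizer lies in $[0,1]$ because $|\Phi_x|<1$. Uniqueness and continuity follow.

For the slope at $y=0$ we argue as Pei \cite{PeiF} does at $n=0$. The increment $\min P(\cdot,h)-\min P(\cdot,0)$ lies between the values of $\Phi^\zeta(0,h)-\Phi^\zeta(0,0)$ at the two minimizers. By continuity of the minimizer it equals $\chi_nh^2/2+o(h^2)$. The slope is therefore $\beta(\beta\chi_n-1)/2$.

(b) For $n<1$, Lemma \ref{l:pde}(ii) gives $n<\chi_n\le1$. For $n\ge1$ it gives $1\le\Phi_{xx}(0,0)\le n$ for every $\zeta\in\M_n$. So $P(\zeta,\beta m)-\beta m^2/2$ increases for small $m>0$ if $T<1$, and decreases strictly in $m$ if $T\ge n$.

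(c) Take $h=0$. If $\theta>1$, the function $\zeta\equiv1$ has $\Gamma'(0)=\theta^2>1$ and fails (P2). The formula in the proof of Lemma \ref{l:pde} then gives $\chi_n<1$. For $\alpha>1$ and $T\le1$ we have $\theta>1$, so the first claim follows from (a) and (b).

Let $\zeta$ be the minimizer and $U_t=\Phi_x(t,X_t)$. Then $dU=\theta\Phi_{xx}dB$, with $n(1-U^2)\le\Phi_{xx}\le1-U^2$. It\^o's formula gives
\[
1-\Gamma(t)\le\E\sqrt{1-U_t^2}\le e^{-n^2\theta^2t/2},\qquad\Gamma'\le\theta^2(1-\Gamma).
\]
For large $\theta$ it follows that $\Gamma(t)>t$ on $(0,\frac12]$ and $\Gamma'<1$ on $[\frac12,1]$. Since $\Gamma(1)<1$, (P2) forces $\zeta=\zeta_q$ with $\Gamma(q)=q$ and $1-q\le e^{-n^2\theta^2/4}$. Hence $\chi_n=n+(1-n)(1-q)$, and
\[
1-q=\frac{\E\cosh^{n-2}(\theta\sqrt q\,z)}{\E\cosh^n(\theta\sqrt q\,z)}\sim\frac{2^{n-1}e^{-n^2\theta^2/2}}{\sqrt{2\pi}\,\theta}\int_\R\cosh^{n-2}x\,dx .
\]
On the boundary $\alpha=\theta^2\chi_n^2=n^2\theta^2+o(1)$, which completes the proof.
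\end{proof}

\subsection{Validity of replica symmetry}

For $n\ge1$ the formula of Theorem \ref{t:free} is already replica symmetric. For $n<1$, the zero-field de Almeida--Thouless condition at all temperatures reads
\begin{equation}\label{at}
\E\Big[\cosh^n(\sqrt s\,z)\big(\tanh^2(\sqrt s\,z)-s\sech^4(\sqrt s\,z)\big)\Big]\ge0\quad\text{for all }s>0 .
\end{equation}
The second factor increases with $|z|$. By Chebyshev's correlation inequality, \eqref{at} remains true when the weight is multiplied by a positive increasing function of $|z|$, and in particular when $n$ is raised. Let $n_*$ be the least $n\ge0$ for which it holds.

\begin{lemma}
$0<n_*\le1/3$.
\end{lemma}

\begin{proof}
At $n=0$, \eqref{at} fails by the strict Gaussian Poincar\'e inequality. At $n=1/3$, Gaussian integration by parts reduces it to
\[
xI\le vy\quad(x>0),\qquad y=\tanh^2x,\quad v=\cosh^{1/3}x,\quad I=\int_0^{\sqrt y}(1-w^2)^{5/6}dw .
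\]

Let $y\le7/8$. The binomial series gives $I\le\sqrt y\,(1-\frac5{18}y-\frac1{72}y^2)$, and $x=\sqrt y\sum_{j\ge0}y^j/(2j+1)$. With $\Sigma=\sum_{j\ge3}y^j/(2j+1)$ we obtain
\[
\frac{xI}y\le1+\frac y{18}+\frac{7y^2}{72}+\frac{51}{72}\Sigma,\qquad v\ge1+\frac y6+\frac{7y^2}{72}+\frac{35}{72}\Sigma .
\]
The second bound holds because $2j+1$ times the $j$th coefficient of $v=(1-y)^{-1/6}$ increases for $j\ge2$. It suffices that $\Sigma/y\le1/2$. This ratio increases with $y$ and equals $0.425\ldots$ at $y=7/8$.

Let $y\ge7/8$, so that $v>1.4$. Here $I\le\frac12{\rm B}(\frac12,\frac{11}6)<0.701$ and $x\le\log2+3\log v$. It suffices to show that
\[
v-v^{-5}-0.701(\log2+3\log v)>0 .
\]
The left side increases for $v\ge2.2$. Replacing $\log v$ by its tangents at $1.5$ and at $2$ gives the concave lower bounds $0.764-0.402v-v^{-5}$ and $0.159-0.0515v-v^{-5}$. The first is positive at $1.4$ and $1.7$, and the second at $1.7$ and $2.2$.
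\end{proof}

To pass from local to global stability we use a convexity property of $\Gamma$.

\begin{lemma}\label{l:conv}
For $0<n<1$, $\zeta=\zeta_q$ and $h=0$, the function $\Gamma(t)/t$ is convex on $(0,q]$.
\end{lemma}

\begin{proof}
Use the time $s=\theta^2t$, with primes denoting $s$-derivatives. The law of $X$ at time $s$ is $N(0,s)$ reweighted by $W=e^{n(\Phi-\Phi(0,0))}$. With $\E$ now averaging over $x\sim N(0,s)$, It\^o's formula gives
\[
\Gamma=\E[W\Phi_x^2],\qquad\Gamma'=\E[W\Phi_{xx}^2],\qquad\Gamma''=\E[W(\Phi_{xxx}^2-2n\Phi_{xx}^3)].
\]
Introduce the smooth even functions
\[
k=\Phi_x/x,\qquad r=1-\Phi_{xx}/k,\qquad A=nx\Phi_x,\qquad e=-x\Phi_{xxx}/k .
\]
Then $A\ge0$ and $0\le r\le1$ by Lemma \ref{l:pde}, and both are $O(x^2)$ at the origin. Moreover
\[
xW_x=AW,\qquad xk_x=-rk,\qquad xA_x=(2-r)A,\qquad xr_x=e-r(1-r).
\]
Integration by parts gives $\Gamma=s\E[(xWk^2)_x]$. Hence
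\[
\Gamma-s\Gamma'=s\E[Wk^2(A-r^2)]\ge s\E[Wk^2g]=s^2\E[(Wk^2g/x)_x],
\]
where $g=A-r^2-\frac23Ar(1-r)$. It follows that $\Gamma-s\Gamma'+\frac12s^2\Gamma''\ge s^2\E[Wk^2x^{-2}\Delta]$, with
\begin{align*}
\Delta&=xg_x+(A-2r-1)g+\tfrac12e^2-A(1-r)^3\\
&=\tfrac12\big(e-2r-\tfrac23A(1-2r)\big)^2+r^2-\tfrac13(4+2r-r^2)Ar+\tfrac19\big(7+2r(1-r)\big)A^2\\
&\ge r^2-\tfrac53Ar+\tfrac79A^2\ge0 .
\end{align*}
Since $(\Gamma/s)''=2s^{-3}(\Gamma-s\Gamma'+\frac12s^2\Gamma'')$, the lemma follows.
\end{proof}

\begin{theorem}\label{t:rs}
Let $n>0$. The RS formula
\[
\lim L_n(Z)=\max_{m\ge0}\ \extr_{0\le q\le1}\big\{P(\zeta_q,\beta m)-\beta m^2/2\big\}
\]
holds for all $\alpha>0$ and $T>0$ if and only if $n\ge n_*$. In particular it holds whenever $n\ge1/3$.
\end{theorem}

\begin{proof}
We may assume $n<1$. Let $n\ge n_*$ and $h\ne0$. By continuity there is $q\in(0,1)$ such that $\Gamma(q)=q$ for $\zeta=\zeta_q$. By (P2), $\zeta_q$ is the minimizer if $\Gamma(t)/t$ is nonincreasing, that is, if
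\[
D(t)=\E\big[\Phi_x^2-\theta^2t\,\Phi_{xx}^2\big](t,X_t)\ge0\qquad(0<t\le1).
\]
The integrand increases with $|X_t|$, by Lemma \ref{l:pde}(i). Also $|X|$ is a continuous Markov process, so it is stochastically increasing in its starting point. It therefore suffices to prove $D\ge0$ for $X_0=0$, with the same $\zeta_q$.

In that case \eqref{at} says that $D(q)\ge0$, and Lemma \ref{l:conv} extends this to $t\le q$. For $t>q$, the density of $X_t$ with respect to $N(0,\theta^2t)$ is proportional to
\[
\cosh(x)\,g(qx/t),\qquad g(y)=\E\cosh^{n-1}\big(y+\theta\sqrt{q(1-q/t)}\,z\big).
\]
Write $(\log g)'=(n-1)v$, so that $v$ is a tilted mean of $\tanh$. Then $v(0)=0$ and $v'\le1-v^2$, whence $v(y)\le\tanh y$ for $y\ge0$. The density divided by $\cosh^nx$ thus increases with $|x|$. Since $\Phi_x=\tanh x$ for $t\ge q$, \eqref{at} gives $D(t)\ge0$. So the minimum over $\M_n$ equals the RS minimum for all $h\ne0$, and by continuity for $h=0$.

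Conversely, suppose that the RS formula holds at $T=1$ for all $\alpha$. There $m=0$, so the zero-field minimizer is some $\zeta_{q(\theta)}$ for every $\theta$. The function $s=\theta^2q(\theta)$ is continuous and tends to $0$ with $\theta$. By the proof of Theorem \ref{t:phase}(c) it tends to infinity with $\theta$, so it takes every positive value. When $q>0$, (P2) and $\Gamma(1)<1$ give $\Gamma(q)=q$ and $\Gamma'(q)\le1$. Hence $q\Gamma'(q)\le\Gamma(q)$, which is \eqref{at} at $s$.
\end{proof}

\section{Storage beyond finite load}\label{s:load}

Theorem \ref{t:phase} places no limit on $\alpha$ at low temperature. We now let $p/c$ diverge. Put
\[
\ell(x)=\log(1-\rho+\rho e^x),
\]
and let $\ell_{\rm e}$ and $\ell_{\rm o}$ be its even and odd parts. The first three derivatives of $\ell$ are bounded by $\rho e^{|x|}$.

\begin{theorem}\label{t:load}
Let $n,T>0$. Assume $p/c\to\infty$, $p=O(N)$ and $p/c^2\to\kappa<\infty$. If $\kappa>0$, assume also $p=o(N)$. Put $b=\tb e^{\kappa\tb^2/2}$, and let $\pi_b(\sigma)\propto e^{bN|\bm(\sigma)|^2/2}$ be the Gibbs measure of the fully connected Hopfield model. Then
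\[
\max_\sigma|\log\pi(\sigma)-\log\pi_b(\sigma)|=o(N).
\]
Let $m_b$ be the largest root of $m=\tanh bm$. For every $\delta>0$ there are $\gamma,\varepsilon>0$ such that, if also $p\le\gamma N$, then $\bm(\sigma)$ is within $\delta$ of some $\pm m_be_\mu$ with $\pi$-probability at least $1-e^{-\varepsilon N}$.
\end{theorem}

Given all other bonds, the equilibrium odds of $c_{ij}=1$ lie within a factor $e^{\tb|J_{ij}|}$ of $c/N$. For $\kappa=0$ the mean connectivity is therefore still $c(1+o(1))$. Thus for $\sqrt N\ll c\ll N$ and $T<n$, the network recalls with $\gamma N$ stored patterns while using a vanishing fraction of the bonds.

\begin{proof}
Fix an integer $k>\max(n,1)$. For $\underline\sigma=(\sigma^1,\dots,\sigma^k)$ put $s_{ij}=k^{-1}\sum_a\sigma_i^a\sigma_j^a$ and
\[
\Lambda(\underline\sigma)=\log\E e^{(\tb/k)\sum_aH(\sigma^a)}=\sum_{i<j}\ell(\tb J_{ij}s_{ij}),\qquad\Lambda_0(\sigma)=\Lambda(\sigma,\dots,\sigma).
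\]
Let $D_a$ be the smaller of the two sets $\{i:\sigma_i^a=\pm\sigma_i^1\}$, and let $d=\max_a|D_a|/N$.

\emph{The odd part.} For each of the finitely many possible values $s$ of $s_{ij}$, write $\ell_{\rm o}(s\tb S/c)=\lambda_sS+f_s(S)$ with $f_s$ orthogonal to $S$. The coefficient $\lambda_s$ is an average of the first derivative of the left side. Since $S/c$ is uniformly sub-Gaussian and tends in law to $N(0,\kappa)$, we get $\lambda_s=O(1/N)$ and $N\lambda_1\to b$.

The remaining Fourier coefficients have $|I|\ge3$. They are averages of the third derivative, hence $O(\rho c^{-3})$. Also $\|f_s\|=O(\rho p^{3/2}c^{-3})$, because $|\ell_{\rm o}(x)-\rho x|\le\rho|x|^3e^{|x|}$. By Lemma \ref{l:pat}(iii), the mean of $\|f_s(\xi_i\cdot\xi_j)\|_\square$ is at most
\[
CN\big(pc^{-2}\sqrt{p/N}+p^{3/4}c^{-2}\big)=o(N).
\]
Split the sites into $2^k$ classes according to $(\sigma_i^a)_a$. On each product of classes $s_{ij}$ is constant. Uniformly in $\underline\sigma$, the odd part of $\Lambda$ is therefore $\sum_{i<j}\lambda_{s_{ij}}\xi_i\cdot\xi_j+o(N)$. In particular,
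\begin{equation}\label{hop}
\Lambda_0(\sigma)=\tfrac12bN|\bm(\sigma)|^2+{\rm const}+o(N).
\end{equation}
By Lemma \ref{l:pat}(i), the sum of $\xi_i\cdot\xi_j$ over distinct $i\in A$, $j\in B$ is $O(N\sqrt{|A||B|})$. Moreover $s_{ij}=\sigma_i^1\sigma_j^1$ unless one of the two classes lies in some $D_a$. So the odd parts of $\Lambda(\underline\sigma)$ and $\Lambda_0(\sigma^1)$ differ by at most $CN\sqrt d+o(N)$.

\emph{The even part.} By convexity, $\ell_{\rm e}(sx)\le|s|\ell_{\rm e}(x)$ for $|s|\le1$. If $i\in D_a$ and $j\notin D_a$, then $|s_{ij}|\le1-2/k$. So for each $a$, the even part of $\Lambda(\underline\sigma)$ is smaller than that of $\Lambda_0$ by at least
\[
\frac2k\sum_{i\in D_a,\,j\notin D_a}\ell_{\rm e}(\tb J_{ij})\ge0 .
\]
Now $\ell_{\rm e}(x)=\frac12\log[1+2\rho(1-\rho)(\cosh x-1)]$ and $p=O(c^2)$. Hence $\ell_{\rm e}(\tb S/c)\ge C^{-1}\rho pc^{-2}g(S)$, where $g(S)=\min(S^2/p,1)$. The mean of $g$ has a positive limit, and its other Fourier coefficients are at most $2/\sqrt p$ in modulus. Apply Lemma \ref{l:pat}(iii) to $g-\E_\xi g$. For $d\ge\eta$, the loss is then at least $C^{-1}\eta Np/c$, which is much larger than $N$.

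Such tuples are negligible. For fixed $\sigma^1$, the exponential growth rate of the number of tuples with $d<\eta$ tends to zero with $\eta$. Therefore, uniformly in $\sigma^1$,
\begin{equation}\label{lock}
\sum_{\sigma^2,\dots,\sigma^k}e^{\Lambda(\underline\sigma)}\le e^{\Lambda_0(\sigma^1)+o(N)} .
\end{equation}

\emph{From $k$ replicas to real $n$.} The function $\psi(t)=\log\E[Z^nG(\sigma)^t]$ is convex and nonincreasing, and $\psi(n)=\Lambda_0(\sigma)$. We have $Z^nG(\sigma)^{n/k}=(Z^{k-1}e^{\beta H(\sigma)})^{n/k}$. Subadditivity of $x^{n/k}$ and \eqref{lock} give $\psi(n/k)\le\psi(n)+o(N)$. Since $n/k<\min(n,1)$, monotonicity and convexity give $\psi(1)=\psi(n)+o(N)$. As $\pi(\sigma)\propto e^{\psi(1)}$, the first claim follows from \eqref{hop}.

It remains to prove the second claim for $\pi_b$, where for $b>1$ it is due to Bovier, Gayrard and Picco \cite{BGP}. For every $b$ it follows from the proof of Theorem \ref{t:free} with $\theta=0$ and $\beta=b$. The errors there are $O(\eta^2+\gamma\log(C/\eta)+\sqrt\gamma)$, while the gap in $\bar F$ does not depend on $p$.
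\end{proof}

\section{Stability of non-condensed retrieval states}

We return to $p/c\to\alpha$ and ask whether a geometry adapted to one pattern can still hold the others. Let $n$ be a positive integer. Draw $\bc$ from equilibrium, and then draw $\sigma^1,\dots,\sigma^n$ independently from $G$. As in \cite{WSC}, we describe a further configuration $\tau$ on the same graph by its overlaps with both the patterns and the equilibrium states:
\[
\bM(\tau)=\frac1N\sum_i\eta_i\tau_i,\qquad\eta_i=\big(\xi_i,\sqrt{\alpha\beta}\,\sigma_i^1,\dots,\sqrt{\alpha\beta}\,\sigma_i^n\big)\in\R^{p+n}.
\]

We assume that $P(\zeta_q,\beta m)-\beta m^2/2$ has a unique maximizer $(m,q)$ with $m\ge0$, which excludes phase coexistence. For $n=1$ the variable $q$ drops out and this is automatic. Let $\hat m$ maximize $F_0$, the functional for frozen geometry. Let $\hat\zeta$ be the corresponding minimizer and $\hat\chi=\Phi^{\hat\zeta}_{xx}(0,\beta\hat m)$. If $\hat\zeta$ is replica symmetric with overlap $\hat q$, then $\hat\chi=1-\hat q$. Let $\lambda_+$ be the larger eigenvalue of
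\begin{equation}\label{mat}
\begin{pmatrix}1&m\sqrt{n\alpha\beta}\\ m\sqrt{n\alpha\beta}&\alpha\beta[1+(n-1)q]\end{pmatrix}.
\end{equation}
For a pattern $\nu$, let $B_r$ be the ball of radius $r$ about $v_0=\hat me_\nu$, and write $G(A)$ for $G\{\bM\in A\}$.

\begin{theorem}\label{t:stab}
Let $n$ be a positive integer, let $(m,q)$ be unique, and suppose $m,\hat m>0$. With probability tending to one, all the $\sigma^a$ are condensed on the same pattern $\mu$. Each bound below holds with probability tending to one, simultaneously for all $\nu\ne\mu$.
\begin{itemize}
\item[(a)] If $\beta\hat\chi\lambda_+<1$, pattern $\nu$ is locally stable: there is $r_0>0$ such that for each $0<r<r_0$ and some $\varepsilon>0$, $G(B_{r_0}\setminus B_r)\le e^{-\varepsilon N}G(B_r)$.
\item[(b)] If $\beta\hat\chi\lambda_+>1$, it is unstable: for each $r_0>0$ there are $r,\varepsilon>0$ with $G(B_r)\le e^{-\varepsilon N}G(B_{r_0})$.
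\end{itemize}
\end{theorem}

\begin{proof}
\emph{The equilibrium replicas.} Put $x_{ij}=\beta J_{ij}\sum_a\sigma_i^a\sigma_j^a$. The law of $(\sigma^a)$ is proportional to $\exp\sum_{i<j}\ell(x_{ij})$. By Taylor expansion and \eqref{flat}, the exponent is
\[
\frac{\beta N}2\sum_a|\bm(\sigma^a)|^2+\frac{\theta^2N}2\sum_{a<b}R(\sigma^a,\sigma^b)^2+{\rm const}+o(N).
\]
By Theorem \ref{t:free}, only some set of $n$ patterns contributes. There are at most $p^n$ such sets, and by Hoeffding's inequality each has asymptotically uniform empirical law. Linearize the squares as in \eqref{lin}. The weight of overlaps near $(v_a,q_{ab})$ is then at most $e^{N\mathcal L+o(N)}$, and the total weight is at least $e^{N\max\mathcal L-o(N)}$, where
\[
\mathcal L=\E_\xi\log\sum_{s\in\{\pm1\}^n}e^{\beta\sum_as_av_a\cdot\xi+\theta^2\sum_{a<b}q_{ab}s_as_b}-\frac\beta2\sum_a|v_a|^2-\frac{\theta^2}2\sum_{a<b}q_{ab}^2 .
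\]
So the overlaps approach maximizers of $\mathcal L$ with $v_a=\pm me_{\mu_a}$.

We now use Lieb's Cauchy--Schwarz argument, reported in \cite{HP}. Fix $a\ne b$, and flip $s_b$ if necessary so that $q_{ab}\ge0$. Put $y_a=\beta v_a\cdot\xi+\theta^2\sum_{d\ne a,b}q_{ad}s_d$, and define $y_b$ likewise. The spin sum is a positive semidefinite form evaluated at $e^{s_ay_a}$ and $e^{s_by_b}$. Thus $\mathcal L$ is at most the mean of its values at the two points obtained by copying the parameters of $y_a$ into $y_b$ and conversely. These points are also maximizers.

If $q_{ab}=0$, then at the first of them $\partial\mathcal L/\partial q_{ab}$ is $\theta^2$ times an average of $\tanh^2y_a$. This is positive, a contradiction. So the form is definite, and equality in Cauchy--Schwarz forces $y_a=y_b$. After sign changes, all $v_a$ therefore equal $me_\mu$ and all $q_{ab}$ coincide. Their common value is $q$, by \eqref{rs} and uniqueness.

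It follows that $\mathcal G=N^{-1}\sum_i\eta_i\eta_i^{\sf T}$ has norm $\lambda_++o(1)$, and that $\mathcal Ge_\nu=e_\nu+o(1)$ for $\nu\ne\mu$. There is also a unit vector $u$, supported on coordinate $\mu$ and the last $n$ coordinates, with $u\cdot\mathcal Gu=\lambda_++o(1)$.

\emph{The second system.} Given $(\sigma^a)$, the $c_{ij}$ are independent, with means $\ell'(x_{ij})=\rho+\rho(1-\rho)x_{ij}+O(\rho J_{ij}^2)$. By \eqref{flat}, the conditional mean of $H(\tau)$ is $N|\bM(\tau)|^2/2+o(N)$. By Lemma \ref{l:univ}, the conditional mean of $N^{-1}\log(ZG(A))$ is $f(A)+o(1)$, where
\[
f(A)=L_0\Big(\sum_{\bM(\tau)\in A}e^{\theta\SK(\tau)+\beta N|\bM|^2/2}\Big).
\]
Its conditional variance is $O(1/N)$ by Efron--Stein, which permits a union bound over the $o(N)$ patterns $\nu$. It thus suffices to estimate $f$.

Define $\psi(v,A)$ like $f(A)$, with $v\cdot\bM-|v|^2/2$ in place of $|\bM|^2/2$, and let $\psi(v)=\psi(v,\R^{p+n})$. For bounded $A$ and any $v$,
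\begin{equation}\label{sand}
\psi(v,A)\le f(A)\le\sup_{v'\in A}\psi(v')+o(1).
\end{equation}
This is the covering argument of Theorem \ref{t:free}; Gaussian concentration handles the $e^{o(N)}$ terms.

Put $f_0=F_0(\hat m)$ and $K=\beta(\beta\hat\chi\lambda_+-1)/2$. The function $\min_{\M_0}P(\cdot,h)$ is convex in $h$ by (P3), and $P(\hat\zeta,h)$ touches it from above at $\beta\hat m$. It is therefore differentiable there, and stationarity gives $\Phi_x^{\hat\zeta}(0,\beta\hat m)=\hat m$.

Apply Lemma \ref{l:sk} with $\hat\zeta$ to the fields $\beta\hat m\xi_i^\nu+y_i$, where $y_i=\beta w\cdot\eta_i$, and expand in $y_i$. Since $\Phi_x$ is odd and $\Phi_{xx}$ is even, the first two orders are $\beta\hat m\,w\cdot\mathcal Ge_\nu$ and $\frac12\beta^2\hat\chi\,w\cdot\mathcal Gw$. The remainder at site $i$ is bounded above by $C\min(|y_i|^3,|y_i|)$. To average it, apply Lemma \ref{l:pat}(ii) to the pattern part of $y_i$; the other part is $O(|w|)$. For $|w|\le1$ we obtain
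\begin{equation}\label{up}
\psi(v_0+w)\le f_0+K|w|^2+C|w|^3+o(1).
\end{equation}
For $w=tu$ the fields are bounded, so (P3) applies. The expansion is uniform in $\zeta$, and its minimizer tends to $\hat\zeta$ as $t\to0$. Hence
\begin{equation}\label{low}
\psi(v_0+tu)\ge f_0+(K-\omega(t))t^2-o(1),\qquad\omega(t)\to0\text{ as }t\to0 .
\end{equation}

To localize this lower bound, cover the complement of $B_r$ by $e^{o(N)}$ half-spaces $\{e\cdot(\bM-v_0)\ge r/2\}$ with $|e|=1$. On each of them, for $t>0$,
\[
\psi(v_0,\cdot)\le\psi(v_0+te)+\beta t^2/2-\beta tr/2 .
\]
By \eqref{up} with small $t$, $\psi(v_0,B_r^c)$ stays below $f_0$ by a positive constant. Since $\psi(v_0)=f_0+o(1)$ and $\psi$ is uniformly locally Lipschitz in $v$, we get $\psi(v,B_r)=\psi(v)+o(1)$ for all $v$ close enough to $v_0$.

By \eqref{sand} and \eqref{low}, $f(B_r)\ge f_0-o(1)$ for every $r$, and $f(B_{r_0})$ exceeds $f_0$ by a positive constant if $K>0$. By \eqref{sand} and \eqref{up}, $f(B_r)\le f_0+Cr^2+o(1)$. If $K<0$ and $r_0$ is small, they also give $f(B_{r_0}\setminus B_r)\le f_0+Kr^2/2+o(1)$. Both claims follow.
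\end{proof}

The criterion of \cite{WSC} is $T^2>\alpha(1-\hat q)[1+(n-1)q]$. It amounts to replacing $\lambda_+$ by the lower right entry of \eqref{mat}, which is strictly smaller when $m>0$. It thus omits the coupling between the overlap with the condensed pattern and the overlap with the equilibrium state.

To see the size of the effect, take $n=1$, $\alpha<1$ and $\beta=1+t$ with $t\downarrow0$. Then $\Gamma'\le\theta^2<1$, so $\hat\zeta$ is replica symmetric by (P2). Expanding the RS equations gives $m^2\sim3t$, $\hat m^2\sim(1-\alpha)\hat q$ and $\hat q\sim3t/(1+2\alpha)$. Therefore
\[
\beta\hat\chi\lambda_+=1+\frac{(4\alpha-1)(\alpha+2)}{(1-\alpha)(1+2\alpha)}\,t+o(t).
\]
Just below $T=1$, the non-condensed patterns are stable for $\alpha<1/4$ and unstable for $1/4<\alpha<1$. The earlier criterion predicts stability for all $\alpha<1$.

\section{Conclusion}

The two assumptions of \cite{WSC} have different ranges of validity. At finite $\alpha$, at most one pattern condenses for every $n>0$, whereas replica symmetry holds at all loads and temperatures exactly when $n\ge n_*$. The divergence of the storage ratio at low temperature does not depend on replica symmetry. In the range of Theorem \ref{t:load}, the adaptive sparse network behaves as a fully connected one, and $T$ enters only through the connectivity temperature.

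Several questions remain. We have proved $n_*\le1/3$, which is slightly weaker than the numerical bound $0.32$ of \cite{WSC}. Our results concern equilibrium measures and free energy barriers, not relaxation times. Finally, Theorem \ref{t:stab} uses the conditional independence of the bonds given $n$ replicas, so non-integer $n$ would need another argument.

\end{document}
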